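# Dynamic quantile preferences under small background risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a recursive $\tau$-quantile maximizer can ignore a small background risk, that is, a bounded stationary Markov shock that is added to period utility, is independent of all other shocks, and cannot be influenced. Such a risk never affects an expected utility maximizer. We measure its size by the $L^p$ norm and consider all decision problems with a given bound on utility. Let $\beta$ be the discount factor and $\kappa=\min\{\tau,1-\tau\}$. Small background risks have small effects if and only if $\beta^p<\kappa$, or $\beta^p=\kappa$ and $p\le 1$. Otherwise every background risk, however large, is behaviorally identical to one that is arbitrarily small and arbitrarily rare. In particular, if $\beta>1/2$, a risk with arbitrarily small mean absolute value can make the quantile maximizer choose exactly as an expected utility maximizer does. For time-reversible risks the threshold is $\kappa/(1-\kappa)$, and the median is the only quantile that is robust at every discount factor. For $\tau\neq1/2$ and $\beta$ close to one, a small capped lognormal autoregressive shock already produces approximately expected utility behavior.

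**Keywords.** Quantile preferences, dynamic programming, background risk, robustness, identification.

**JEL classification.** C61, D81, E21.

## 1. Introduction

A dynamic economic model leaves out most of the risks that its agent faces. Under expected utility (EU), this practice has a simple justification. Suppose that the omitted shock enters period utility additively, is independent of the modeled shocks, and cannot be influenced. Then it changes the value of every action by the same amount. We call such a shock a *background risk*.

De Castro and Galvao (2019) replaced the expectation in the Bellman equation by a $\tau$-quantile, building on the static theory of Manski (1988), Chambers (2009), and Rostek (2010). De Castro, Galvao, and Nunes (2025), henceforth CGN, extend the model to general spaces of shocks. They interpret $\tau$ as the risk attitude, derive comparative statics in $\tau$, and show in their Appendix B that the preferences cannot be reduced to EU. Liu, de Castro, and Galvao (2026) estimate $\tau$ from consumption data.

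Quantiles are not additive over independent risks, so the usual justification for omitting a background risk is lost in this model. One would still hope that a *small* background risk can be omitted. We determine when this is so. Throughout, the background risk is bounded, stationary, and Markov, and the decision problems share a given bound on period utility.

The first contribution is an exact threshold. Let $\kappa=\min\{\tau,1-\tau\}$. Risks that are small in $L^p$ have small effects if and only if $\beta^p<\kappa$, or $\beta^p=\kappa$ and $p\le1$. For time-reversible risks, $\kappa$ is replaced by $\kappa/(1-\kappa)$. On the other side of the threshold, smallness places no restriction on behavior. Every background risk can then be replaced by one that is arbitrarily small and rare, with no change in any choice. Since $\kappa\le1/2$, this is the relevant case for $p=1$ and $p=2$ at conventional discount factors, with the exception of near-median agents facing reversible risks.

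The second contribution describes the behavior that small risks then generate. The quantile maximizer can be made to act exactly as an EU, risk-sensitive, or disappointment averse agent, or as a maximizer of any other quantile. If irreversible risks are allowed, her valuations of finitely many lotteries resolved three periods ahead are restricted only by stochastic dominance and translation invariance. Thus $\tau$ is not identified from choices by an analyst who knows only that omitted risks are small in this sense. The constructed shocks are large on the rare occasions when they occur. They have to be, since uniformly small shocks are harmless.

The closest work concerns *large* background risks. Barberis, Huang, and Thaler (2006), Safra and Segal (2008), Pomatto, Strack, and Tamuz (2020), and Mu, Pomatto, Strack, and Tamuz (2024) show how these push non-EU agents toward risk neutrality. The last paper uses the fact that the distribution function of an independent risk acts as a utility function, an idea also found in Castagnoli and LiCalzi (1996). Our Proposition 3.5 is a simple consequence of that fact. What is new here is that the recursion lets an arbitrarily small risk do the work of a large one, exactly and in all problems at once, and that this happens at a sharp threshold. De Castro, Costa, Galvao, and Zubelli (2023) study the $L^p$ continuity of a single conditional quantile. Hau et al. (2025) place an auxiliary random quantile level inside a nested quantile, for the different purpose of computing static quantiles.

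The mechanism is a single-agent version of contagion through higher-order beliefs (Monderer and Samet 1989, Rubinstein 1989, Kajii and Morris 1997). Theorem 3.4 is in the spirit of Weinstein and Yildiz (2007). Our bound for reversible risks adapts the edge-counting argument of Morris (2000).

Section 2 gives an example, Section 3 states the results, Section 4 applies them to saving and job search, and Section 5 concludes. Proofs are in the Appendix.

## 2. An introduction to background risk

For a bounded random variable $V$ and $\tau\in(0,1)$, let
$$Q_\tau[V]=\min\{a:\Pr(V\le a)\ge\tau\}.$$
Primes denote next-period values.

Consider a decision maker (DM) whose period utility lies in $[0,1]$. In the background, a coin with probability $r\in(\tau,1)$ of tails is tossed each period. Let $k\in\{0,\dots,N\}$ be the current run of tails, capped at $N\geq1$, and put $k^+=\min\{k+1,N\}$. Nothing happens unless $k=N$, in which case the DM loses $\beta^{1-N}/(1-\beta)$ units of utility.

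The recursive quantile value of this risk alone is
$$W(k)=-\frac{\beta^{1-k}}{(1-\beta)^2}.$$
Indeed, since $r>\tau$, the $\tau$-quantile of $W(k')$ is $W(k^+)$: the DM evaluates the future as if tails always came up.

Now let $V\in[0,1/(1-\beta)]$ be the continuation value of her actual decision problem. Since $W(0)-W(k^+)\ge1/(1-\beta)$, every outcome after tails is weakly worse than every outcome after heads. Hence
$$Q_\tau[V+W(k')\mid k]=W(k^+)+Q_{\tau/r}[V].$$
At every date and in every such problem, the DM behaves as a $(\tau/r)$-quantile maximizer. Yet the stationary expected loss is $r^N\beta^{1-N}/(1-\beta)$, which vanishes as $N\to\infty$ if $r<\beta$.

For instance, take $\beta=0.95$, $\tau=0.3$, $r=1/3$, and $N=25$. The loss is about $68.5$ and occurs with probability about $10^{-12}$ per period. This risk turns a cautious $0.3$-quantile maximizer into a $0.9$-quantile maximizer.

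## 3. Theoretical results

Fix $\beta,\tau\in(0,1)$ and $p\in(0,\infty)$, and let $\kappa=\min\{\tau,1-\tau\}$.

### 3.1 Decision problems and background risks

A *decision problem* has states $x$, actions $y$, and shocks $z$, each in a Borel subset of a Polish space. The shock is Markov. The feasible set $\Gamma(x,z)$ is nonempty and has a Borel graph. The law of motion $x'=\phi(x,y,z')$ and the utility $u(x,y,z)$ are Borel. This is the setting of CGN with measurability in place of continuity. Let $\mathcal D(\bar u)$ be the class of problems with $|u|\le\bar u$, where $\bar u>0$, and put $M=\bar u/(1-\beta)$.

We compare the DM with agents who use other certainty equivalents. A *loss function* is a nondecreasing, right-continuous $\ell:\mathbb R\to\mathbb R$ with $\ell(t)<0\le\ell(0)$ for $t<0$. It defines the shortfall certainty equivalent (Föllmer and Schied 2002)
$$I_\ell[V]=\min\{a:\mathrm E\,\ell(a-V)\ge0\}.$$
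The main examples, with $\gamma>0$, are:

- the expectation, $\ell(t)=t$;
- the risk-sensitive criterion of Hansen and Sargent (1995), $\ell(t)=e^{\gamma t}-1$;
- the disappointment aversion of Gul (1991), $\ell(t)=t+\gamma t^+$;
- the $s$-quantile, $\ell(t)=\mathbf 1\{t\ge0\}-s$.

Without background risk, the action values and the value function of such an agent solve
$$q^\ell(x,y,z)=u(x,y,z)+\beta I_\ell[v^\ell(x',z')\mid z],\qquad v^\ell(x,z)=\sup_{y\in\Gamma(x,z)}q^\ell(x,y,z).\tag{1}$$
We write $q^E,v^E$ for the expectation and $q^s,v^s$ for the $s$-quantile.

**Definition 3.1.** A *background risk* $R=(\Xi,G,\pi,g)$ consists of a Borel space $\Xi$, a Markov kernel $G$ with an invariant probability $\pi$, and a bounded Borel payoff $g:\Xi\to\mathbb R$. Its size is $\|g\|_p=(\int|g|^p\,d\pi)^{1/p}$. It is *$\epsilon$-negligible* if $\|g\|_p\le\epsilon$ and $\pi(g\ne0)\le\epsilon$. It is *reversible* if $\pi(d\xi)G(\xi,d\xi')$ is symmetric.

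Independent and identically distributed (i.i.d.) shocks, birth-and-death chains, and stationary scalar Gaussian AR(1) processes are reversible.

The DM observes $\xi$, which evolves independently of $z$. Her value function solves
$$v(x,z,\xi)=g(\xi)+\sup_{y\in\Gamma(x,z)}\big\{u(x,y,z)+\beta Q_\tau[v(x',z',\xi')\mid z,\xi]\big\}.\tag{2}$$
When $u=0$, this gives the value $W$ of the background risk alone:
$$W(\xi)=g(\xi)+\beta Q_\tau[W(\xi')\mid\xi].\tag{3}$$
Appendix A.1 shows that (1)–(3) have unique bounded solutions in the standard measurability class.

The *net value* $\hat v=v-W$ is the unique bounded solution of
$$\hat v=\sup_y q^R,\qquad q^R(x,y,z,\xi)=u(x,y,z)+\beta\big(Q_\tau[\hat v'+W'\mid z,\xi]-Q_\tau[W'\mid\xi]\big),\tag{4}$$
where $\hat v'=\hat v(x',z',\xi')$ and $W'=W(\xi')$. On $\mathcal D(\bar u)$, both $\hat v$ and $q^R$ are bounded by $M$. The optimal actions in (2) are the maximizers of $q^R$, so $q^R$ determines behavior.

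### 3.2 The threshold

**Definition 3.2.** The $\tau$-quantile model is *robust* to a class $\mathcal R$ of background risks if, for every $\bar u$ and every $\epsilon\in(0,\kappa)$, there is $\eta>0$ with the following property. Every $R\in\mathcal R$ with $\|g\|_p\le\eta$ has a Borel set $A$ with $\pi(A)\ge1-\epsilon$ such that
$$q^{\tau-\epsilon}-\epsilon\;\le\; q^R(\cdot,\xi)\;\le\; q^{\tau+\epsilon}+\epsilon\tag{5}$$
for all $\xi\in A$ and all problems in $\mathcal D(\bar u)$.

The margin in $\tau$ is there because quantiles of discrete shocks jump. We consider two classes, each with its own constant $\theta$:
$$\theta=\kappa\ \text{ for all background risks},\qquad \theta=\frac{\kappa}{1-\kappa}\ \text{ for reversible ones.}$$

**Theorem 3.3.** *For either class, the model is robust if and only if*
$$\beta^p<\theta,\qquad\text{or}\qquad\beta^p=\theta\ \text{ and }\ p\le1.\tag{6}$$

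Robustness thus requires impatience. Table 1 reports the critical discount factor $\theta^{1/p}$. In the reversible class, $\theta=1$ exactly when $\tau=1/2$, so the median is the only quantile that is robust at every discount factor.

| $\tau$ | All, $p=1$ | All, $p=2$ | Reversible, $p=1$ | Reversible, $p=2$ |
|---|---|---|---|---|
| 0.1 or 0.9 | 0.100 | 0.316 | 0.111 | 0.333 |
| 0.3 or 0.7 | 0.300 | 0.548 | 0.429 | 0.655 |
| 0.5 | 0.500 | 0.707 | 1 | 1 |

*Table 1. Critical discount factors.*

The intuition is as follows. A quantile responds to any event that has conditional probability above $\kappa$ and lies in the appropriate tail. An event $n$ steps away can therefore receive weight $\beta^n$ although its stationary probability is only about $\kappa^n$. Reversibility forces the process to retreat along the route by which it advanced, and this raises the probability to about $(\kappa/(1-\kappa))^n$.

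The next theorem shows how completely robustness fails.

**Theorem 3.4.** *Fix either class and suppose that (6) fails. For every $R=(\Xi,G,\pi,g)$ in the class and all $\bar u,\epsilon>0$, there is an $\epsilon$-negligible $R^*$ in the same class with the following property. Its state is $(\xi,s)$, where $\xi$ is the original process and $s$ is an independent finite Markov chain, and*
$$q^{R^*}(x,y,z,\xi,s)=q^R(x,y,z,\xi)$$
*for every problem in $\mathcal D(\bar u)$, at every state and action.*

The risk $R^*$ is not tailored to a particular decision problem. It combines a run of bad or good news, as in Section 2, with the original payoff $g$, which is now paid only with a tiny probability. The run directs the DM's quantile to exactly that event.

### 3.3 Which preferences can be imitated

By Theorem 3.4, it remains to ask what background risks of arbitrary size can do.

**Proposition 3.5.** *For every i.i.d. background risk $R$, there is a loss function $\ell$ such that $q^R(\cdot,\xi)=q^\ell$ for all $\xi$ and all problems. Conversely, for every loss function $\ell$ and every $\bar u$, there is an i.i.d. background risk for which this equality holds on $\mathcal D(\bar u)$.*

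**Corollary 3.6.** *Fix either class and suppose that (6) fails. For every loss function $\ell$ and all $\bar u,\epsilon>0$, the class contains an $\epsilon$-negligible $R$ such that $q^R(\cdot,\xi)=q^\ell$ at every background state, in every problem in $\mathcal D(\bar u)$.*

With $\ell(t)=t$, this complements Appendix B of CGN. Quantile preferences differ from EU on a given space of shocks. But if $\beta^p>\kappa$, adding one negligible independent shock makes the two theories predict the same choices throughout $\mathcal D(\bar u)$.

Persistent risks can do more. Let $X$ be a finitely supported lottery. Consider the problem without choices in which $X$ is revealed at date $n$ and paid in utility at that date, with nothing paid at other dates. Write its net value at date $0$ as $\beta^nC^n_\xi[X]$, so that $C^n_\xi[X]$ is the certainty equivalent that an analyst would elicit. The proof of Proposition 3.5 shows that $C^1_\xi$ is always a shortfall certainty equivalent. Three periods ahead, this restriction disappears.

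Let
$$D(X,Y)=\max_{t\in(0,1)}\big(Q_t[X]-Q_t[Y]\big),$$
which is the least $d$ such that $Y+d$ first-order stochastically dominates $X$.

**Theorem 3.7.** *Suppose that (6) fails with $\theta=\kappa$. Let $X_0=0,X_1,\dots,X_m$ be finitely supported lotteries and $c_0=0,c_1,\dots,c_m$ be numbers. The following are equivalent.*

*(i) $c_i-c_j\le D(X_i,X_j)$ for all $i,j$.*

*(ii) For every $\epsilon\in(0,1)$, there is an $\epsilon$-negligible background risk with finitely many states such that, with $\pi$-probability at least $1-\epsilon$, $C^3_\xi[X_i]=c_i$ for all $i$.*

Condition (i) is what monotonicity and translation invariance require of any certainty equivalent. The proof builds into a Markov chain the min–max representation of such functionals in Jia, Xia, and Zhao (2020, Section 4), which follows an argument of Mao and Wang (2020).

One feature of the model is unaffected by any background risk. If $z$ is deterministic, then $v^\tau$ solves (4), so $q^R=q^\tau$. Discounting and intertemporal substitution, as revealed by riskless choices, are therefore robust.

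### 3.4 Gaussian background risk

The chains above are built for the purpose, and they need not satisfy the continuity and full-support conditions in Assumption 1 of CGN. An approximate form of the EU result holds for a standard process that does satisfy them. Let $\Phi$ be the standard normal distribution function.

**Theorem 3.8.** *Suppose that $p\log(1/\beta)\le0.4\,\Phi^{-1}(\tau)^2$. For all $\bar u,\epsilon>0$, there are a stationary process $\xi'=\rho\xi+e'$ with i.i.d. standard normal innovations, a bounded continuous monotone payoff $g$, and an interval $J$ such that*
$$\|g\|_p\le\epsilon,\qquad\pi(J)\ge1-\epsilon,\qquad|q^R(\cdot,\xi)-q^E|\le\epsilon$$
*for all $\xi\in J$ and all problems in $\mathcal D(\bar u)$. The payoff is a capped lognormal loss if $\tau<1/2$ and a capped lognormal gain if $\tau>1/2$.*

For $\beta=0.99$ and $\tau=0.3$, the condition holds with $p=10$. The median is excluded, as Theorem 3.3 requires. We do not claim that the constant $0.4$ is optimal.

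## 4. Applications

We revisit the two models studied by CGN, taking $p=1$ and $\beta>1/2$. Corollary 3.6 then applies to every $\tau$.

### 4.1 Intertemporal consumption

A consumer with assets $x\in[0,\bar x]$ and gross return $z$ chooses $c,x'\in[0,\bar x]$ subject to $c+x'\le xz$. Her utility $U(c)$ is continuous and increasing. Returns are i.i.d. on a compact interval of positive numbers.

Without background risk, the value function is continuous and nondecreasing in $z$, so the continuation value is $v^\tau(x',Q_\tau[z'])$. Saving depends on the distribution of returns only through one quantile. By Corollary 3.6, a single negligible risk makes her policy the EU policy, for all such return distributions simultaneously.

Comparative statics in $\tau$ are equally sensitive. Take two consumers with quantiles $\tau_1<\tau_2$. Each can be exposed to a negligible risk under which she follows exactly the policy that the other would follow without background risk.

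### 4.2 Search with unemployment

Consider the model of McCall (1970) with permanent jobs. Offers $w$ are i.i.d. with a continuous distribution and support $[0,\bar w]$. Utility is continuous and strictly increasing, and an unemployed worker receives $U(0)=0$.

The value of holding an offer $w$ is $\max\{U(w),U(w^*)\}/(1-\beta)$, where $w^*$ is the reservation wage. For a quantile maximizer without background risk, it solves
$$U(w^*)=\beta\,U(Q_\tau[w]).$$
However patient she is, she accepts an offer with probability at least $1-\tau$.

Under a suitable negligible risk, her reservation wage instead solves
$$U(w^*)=\beta\,\mathrm E\max\{U(w),U(w^*)\}.$$
This is the EU reservation wage. It does not depend on $\tau$, and the associated acceptance probability tends to zero as $\beta\to1$.

## 5. Conclusion

In the recursive quantile model, a background risk that is small in $L^p$ can be omitted exactly when condition (6) holds. Otherwise, small risks reproduce the behavior generated by arbitrary ones, including EU behavior. An estimate of $\tau$ therefore measures risk attitude only under an additional assumption about omitted shocks. One sufficient assumption is that they are uniformly small. For the median, it is enough that they are reversible and small in $L^p$.

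## Appendix A

### A.1 Preliminaries

A function is *upper semianalytic* if its strict upper level sets are analytic. Such functions are universally measurable. The bounded ones are preserved by sums, uniform limits, composition with Borel maps, partial suprema over Borel sets, and integration against Borel kernels (Bertsekas and Shreve 1978, Lemma 7.30 and Propositions 7.47 and 7.48).

We have $I_\ell[V]>a$ if and only if $\mathrm E[-\ell(a-V)]>0$, and $-\ell(a-V)$ is nondecreasing in $V$. Hence conditional shortfall certainty equivalents, including quantiles, also preserve the class. They are monotone and commute with the addition of constants. So (1), (2), and (4) define $\beta$-contractions on bounded upper semianalytic functions, and (3) defines one on bounded Borel functions. The contractions in (1) and (4) preserve the bound $M$.

We use three elementary properties of quantiles.

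**(Q1)** Quantiles commute with continuous nondecreasing maps.

**(Q2)** If $\Pr(V_1>V_2)\le\epsilon$ and $s+\epsilon<1$, then $Q_s[V_1]\le Q_{s+\epsilon}[V_2]$.

**(Q3)** Let a law be the mixture of the laws of $V_-,V,V_+$ with weights $a,\delta,1-a-\delta$. Suppose that $V_-\le b_1\le V\le b_2\le V_+$ for constants $b_1,b_2$, and that $\tau=a+\delta t$ with $\delta>0$ and $t\in(0,1)$. Then the $\tau$-quantile of the mixture is $Q_t[V]$.

For (Q3), note that the distribution function of the mixture is at least $\tau$ at $Q_t[V]$, and is less than $\tau$ at every smaller point.

### A.2 Proofs of Section 3.2

For bounded Borel $f\ge0$, define
$$Sf(\xi)=-Q_\kappa[-f(\xi')\mid\xi]=\max\{t:G(\xi,\{f\ge t\})\ge\kappa\}.$$
The operator $S$ is monotone, commutes with the addition of constants, and satisfies $S(f^p)=(Sf)^p$. Moreover,
$$Sf(\xi)>s\quad\Longrightarrow\quad G(\xi,\{f>s\})\ge\kappa.\tag{7}$$
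In the next lemma, expectations refer to the stationary chain.

**Lemma A.1.** *Fix a background risk in either class. Let $b\in(0,1)$ with $b\le\theta$, and let $f,h\ge0$ be bounded Borel functions with $f\le h+bSf$. Then, for all $t>0$,*
$$\pi(f>t)\le\frac{3\,\mathrm Eh}{(1-b)^2\,t}.$$

*Proof.* For $a>0$, put $\Psi(a)=\int_a^{a/b}\pi(f>s)\,ds$. Since $\Psi(bt)\ge(1-b)t\,\pi(f>t)$, it suffices to show that $\Psi\le3\,\mathrm Eh/(1-b)$.

*General risks.* By (7) and stationarity, $\kappa\,\pi(Sf>s)\le\pi(f>s)$. Using $b\le\kappa$,
$$\mathrm E(f-a)^+\le\mathrm Eh+b\,\mathrm E(Sf-a/b)^+\le\mathrm Eh+\mathrm E(f-a/b)^+.$$
This says that $\Psi(a)\le\mathrm Eh$.

*Reversible risks.* The map $F\mapsto h+b\max\{F,SF\}$ is a monotone contraction, and $f$ lies below its own image. Replacing $f$ by the fixed point, which is larger, we may assume that
$$f=h+b\bar f,\qquad\bar f=\max\{f,Sf\}.$$

Let $\mu(A,A')=\int_AG(\xi,A')\,\pi(d\xi)$, which is symmetric, and let $\partial A=\mu(A,A^c)$. Put $A_s=\{f>s\}$ and $N_s=\{\bar f>s\}\setminus A_s$. By (7) and symmetry,
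$$\kappa\,\pi(N_s)\le\mu(N_s,A_s)\le\partial A_s.\tag{8}$$
Adding $N_s$ to $A_s$ removes the flow from $A_s$ to $N_s$ from the boundary, and adds at most $\pi(N_s)-\mu(N_s,A_s)$. Since $\kappa\le1/2$, (8) gives
$$\partial\{\bar f>s\}\le\partial A_s+\pi(N_s)-2\mu(N_s,A_s)\le\Big(\frac1\kappa-1\Big)\partial A_s=\frac{\partial A_s}{\theta}.\tag{9}$$

For every bounded Borel $F$,
$$\int_a^\infty\partial\{F>s\}\,ds=\mathrm E\Big[\big((F(\xi)-a)^+-(F(\xi')-a)^+\big)^+\Big].$$
Also, $(b\bar f-a)^+\le(f-a)^+\le(b\bar f-a)^++h$. These two facts, (9), and $b\le\theta$ yield
$$\int_a^\infty\partial A_s\,ds\le\mathrm Eh+b\int_{a/b}^\infty\partial\{\bar f>s\}\,ds\le\mathrm Eh+\int_{a/b}^\infty\partial A_s\,ds.$$
Hence
$$\int_a^{a/b}\partial A_s\,ds\le\mathrm Eh\qquad\text{for all }a>0.\tag{10}$$

Finally, $\Psi(a)$ is the expectation of $\min\{(f-a)^+,\,a/b-a\}$, which is a $1$-Lipschitz function of $f$. Using (8) and then (10),
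$$\Psi(a)\le\mathrm Eh+b\int_{a/b}^{a/b^2}\pi(\bar f>s)\,ds\le\mathrm Eh+b\,\Psi(a/b)+\frac b\kappa\,\mathrm Eh.$$
Here $b/\kappa\le2$, and $\Psi$ vanishes at large arguments. Iterating gives $\Psi\le3\,\mathrm Eh/(1-b)$. ∎

**Proof of sufficiency in Theorem 3.3.** Assume (6).

*Step 1: $W$ is small in probability.* The events $\{W'\le Q_\tau[W'\mid\xi]\}$ and $\{W'\ge Q_\tau[W'\mid\xi]\}$ each have conditional probability at least $\kappa$. So $|Q_\tau[W'\mid\xi]|\le S|W|(\xi)$, and (3) gives $|W|\le|g|+\beta S|W|$. Put $f=|W|^p$.

If $p\le1$, then $f\le|g|^p+\beta^pSf$. If $p>1$, choose $\lambda\in(0,1)$ with $\lambda^{1-p}\beta^p<\theta$. Convexity then gives
$$f\le(1-\lambda)^{1-p}|g|^p+\lambda^{1-p}\beta^pSf.$$
In both cases Lemma A.1 applies. There is thus a constant $K$, depending only on $(\beta,\theta,p)$, such that
$$\pi(|W|>\alpha)\le K\|g\|_p^p/\alpha^p\qquad\text{for all }\alpha>0.\tag{11}$$

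*Step 2: action values.* Let $\alpha=\epsilon(1-\beta)/4$, and define
$$A_0=\{|W|\le\alpha\},\qquad A_{n+1}=\{\xi\in A_0:G(\xi,A_n^c)\le\epsilon\}.$$
Let $e_0=2M$ and $e_{n+1}=\beta(e_n+2\alpha)$. We claim that
$$q^{\tau-\epsilon}-e_n\le q^R(\cdot,\xi)\le q^{\tau+\epsilon}+e_n\qquad\text{for }\xi\in A_n.$$
This is clear for $n=0$. Suppose it holds for $n$, and let $\xi\in A_{n+1}$. With conditional probability at least $1-\epsilon$, we have $\xi'\in A_n\subset A_0$, and therefore
$$v^{\tau-\epsilon}(x',z')-e_n-\alpha\le\hat v'+W'\le v^{\tau+\epsilon}(x',z')+e_n+\alpha.$$
Also $|Q_\tau[W'\mid\xi]|\le\alpha$, because $\epsilon<\kappa$. Now (Q2) and (4) give the claim for $n+1$.

Since $e_n\le2M\beta^n+\epsilon/2$, we can fix $n$ with $e_n\le\epsilon$. Stationarity and Markov's inequality give
$$\pi(A_{j+1}^c)\le\pi(A_0^c)+\pi(A_j^c)/\epsilon\qquad\text{for all }j.$$
By (11), $\pi(A_n^c)\le\epsilon$ once $\|g\|_p$ is below a bound that does not depend on $R$. Take $A=A_n$. ∎

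**Proof of Theorem 3.4.** Since (6) fails, $\theta\le\beta^p<1$. Let $\sigma=-1$ if $\tau\le1/2$, and $\sigma=1$ otherwise. Put
$$H=\frac{\bar u+\sup|g|}{1-\beta},\qquad L=2H.$$
On $\mathcal D(\bar u)$, the solution of (2) satisfies $|v|\le H$ and $|v-g|\le H$.

*Step 1: construction.* Fix $N\ge1$ and $\delta\in(0,1)$, and let $r=\kappa+\delta(1-\kappa)$. A chain $k\in\{0,\dots,N\}$ moves *up* to $k^+=\min\{k+1,N\}$ with probability $r$, and otherwise moves *down* to $k^-$. In the general class, $k^-=0$. In the reversible class, $k^-=\max\{k-1,0\}$. Its stationary law $\nu$ satisfies $\nu_k\le r^k$ in the first case and $\nu_k\le(r/(1-r))^k$ in the second. In both cases,
$$\limsup_{\delta\to0}\nu_k\le\theta^k.\tag{12}$$

Let $\iota\in\{0,1\}$ be i.i.d. with $\Pr(\iota=1)=\delta/r$. Let the processes $\xi,k,\iota$ be independent, and put $s=(k,\iota)$. In the reversible class all three are reversible, and so is their product.

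Take numbers $w_0,\dots,w_N$ with
$$w_{k+1}-w_k\ge2L,\tag{13}$$
and define
$$d_k=w_k-\beta(w_{k^+}-L),\qquad g^*(\xi,k,\iota)=\sigma d_k+\iota\,\big(g(\xi)-\sigma L\big).$$

*Step 2: behavior is unchanged.* We show that the value function under $R^*$ is
$$v^*(x,z,\xi,k,\iota)=v(x,z,\xi)-(1-\iota)g(\xi)+\sigma(w_k-\iota L).$$
Fix the current state and an action. Next period's value of $\sigma v^*$ falls in one of three ranges.

| Event | Probability | Range of $\sigma v^*$ |
|---|---|---|
| up, $\iota'=0$ | $(1-\delta)\kappa$ | $[w_{k^+}-H,\ w_{k^+}+H]$ |
| up, $\iota'=1$ | $\delta$ | $[w_{k^+}-L-H,\ w_{k^+}-L+H]$ |
| down | $(1-\delta)(1-\kappa)$ | $(-\infty,\ w_{k^-}+H]$ |

By $L=2H$ and (13), the ranges are ordered from highest to lowest. For either sign of $\sigma$, the event on which $v^*$ is lowest has probability $(1-\delta)\tau$. On the middle event, $v^*$ equals $v(x',z',\xi')+\sigma(w_{k^+}-L)$, and this event is independent of $(z',\xi')$. Applying (Q3) with $t=\tau$,
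$$Q_\tau[v^{*\prime}\mid z,\xi,k,\iota]=Q_\tau[v'\mid z,\xi]+\sigma(w_{k^+}-L).\tag{14}$$
The right side of the Bellman equation under $R^*$ is therefore
$$g^*+(v-g)+\beta\sigma(w_{k^+}-L)=v^*.$$
By uniqueness, $v^*$ is the value function. Identity (14) also holds for $u=0$, that is, for $W^*$ and $W$. Subtracting the two identities gives $q^{R^*}=q^R$.

*Step 3: the risk is negligible.* Choose $\lambda\in[(1+\beta)/2,1)$ and $m\in\{0,\dots,N\}$. Put
$$a=\frac{4\beta L}{1-\beta},\qquad a_k=a\,\lambda^{(k-m)^+},\qquad w_k=\beta^{-k}a_k-\frac{\beta L}{1-\beta}.$$
Then $w_{k+1}-w_k\ge a(\lambda/\beta-1)\ge2L$, so (13) holds. Moreover,
$$d_k=\beta^{-k}(a_k-a_{k+1})\quad(k<N),\qquad d_N=(1-\beta)\beta^{-N}a_N.$$
In particular, $d_k=0$ for $k<m$.

Let $\delta\to0$ with the other parameters fixed. Then $\Pr(\iota=1)\to0$ while $g^*$ stays bounded. By (12) and $\theta\beta^{-p}\le1$,
$$\limsup_{\delta\to0}\Pr(g^*\ne0)\le\frac{\theta^m}{1-\theta},$$
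$$\limsup_{\delta\to0}\|g^*\|_p^p\le\sum_k\theta^kd_k^p\le a^p(\theta\beta^{-p})^m\Big[\frac{(1-\lambda)^p}{1-\lambda^p}+\lambda^{p(N-m)}\Big].$$
If $\theta<\beta^p$, fix $\lambda$ and take $m=N$ large. If $\theta=\beta^p$, then $p>1$, and the first term in brackets is at most $(1-\lambda)^{p-1}$. In that case take $m$ large, then $\lambda$ close to one, and then $N$ large. Either way, both bounds can be made arbitrarily small. It remains to choose $\delta$ small. ∎

**Proof of necessity in Theorem 3.3.** Suppose that (6) fails. Corollary 3.6, whose proof below does not use Theorem 3.3, gives arbitrarily small risks in the class with $q^R=q^E$ on $\mathcal D(1)$.

Consider the problem that pays $1$ next period with probability $\kappa/2$, and nothing otherwise. At its initial state, $q^E=\beta\kappa/2$, while $q^{\tau+\epsilon}=0$ for $\epsilon\le\kappa/2$. So (5) fails at every $\xi$ when $\epsilon<\beta\kappa/2$. ∎

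### A.3 Proofs of Section 3.3

**Proof of Proposition 3.5.** For any background risk, define
$$\ell_\xi(t)=\Pr\big(W'-Q_\tau[W'\mid\xi]\le t\mid\xi\big)-\tau.$$
This is a loss function. If $V$ is bounded and independent of $\xi'$, conditioning on $V$ gives
$$Q_\tau[V+W'\mid\xi]-Q_\tau[W'\mid\xi]=\min\{a:\mathrm E\,\ell_\xi(a-V)\ge0\}=I_{\ell_\xi}[V].\tag{15}$$
In the i.i.d. case, $\ell_\xi=\ell$ does not depend on $\xi$. Then $v^\ell$ solves (4), and $q^R=q^\ell$.

Conversely, given $\ell$, choose $\delta>0$ such that $\tau+\delta\ell$ takes values in $(0,1)$ on $[-3M,3M]$. Let $g$ be i.i.d., with distribution function $0$ below $-3M$, $\tau+\delta\ell(t)$ on $[-3M,3M)$, and $1$ from $3M$ on. Then $Q_\tau[g]=0$, $W=g$, and $\ell_\xi=\delta\ell$ on $[-2M,2M]$.

If $|V|\le M$, a shortfall certainty equivalent lies in $[-M,M]$ and depends only on the loss function on $[-2M,2M]$. So (15) equals $I_\ell[V]$, and $v^\ell$ again solves (4). ∎

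**Proof of Corollary 3.6.** The i.i.d. risk in Proposition 3.5 belongs to both classes. Apply Theorem 3.4 to it. ∎

**Proof of Theorem 3.7.** By (4), $C^1_\xi[X]$ is given by (15) with $V=X$, and
$$\beta^nC^{n+1}_\xi[X]=Q_\tau\big[\beta^nC^n_{\xi'}[X]+W'\mid\xi\big]-Q_\tau[W'\mid\xi].\tag{16}$$
By induction, $C^n_\xi$ respects first-order stochastic dominance and commutes with the addition of constants. Hence (ii) implies (i).

Assume (i). Choose a finite $T\subset(0,1)$ on which $t\mapsto(Q_t[X_i])_{i\le m}$ takes all its values. We build a chain whose states are $o_-,o_+,e$, the indices $j\in\{0,\dots,m\}$, and the pairs $(j,t)$ with $t\in T$. Each state has a list of successors, each reached with a small probability $\delta$. The remaining probability is divided between $o_-$ and $o_+$ as follows.

| State | List of successors | Probability of $o_-$ |
|---|---|---|
| $o_-,o_+,e$ | all $j$ | $\tau-\delta/2$ |
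| $j$ | all $(j,t)$, $t\in T$ | $\tau-(\lvert T\rvert-1/2)\delta$ |
| $(j,t)$ | $e$ | $\tau-t\delta$ |

Set
$$W(e)=0,\quad W(j,t)=-\beta Q_t[X_j],\quad W(j)=\beta^2(c_j-\min X_j),\quad W(o_\pm)=\pm H.$$
Here $H$ exceeds all other values of $|W|$ by more than $2\max_i\max|X_i|$. Define $g$ by (3), so that $W$ is the value of this risk.

By (Q3), the $\tau$-quantiles in (15) and (16) reduce to a $t$-quantile at $(j,t)$, a maximum over the list at $j$, and a minimum over the list at $o_\pm$. For $X\in\{X_0,\dots,X_m\}$, we obtain in turn
$$C^1_{(j,t)}[X]=Q_t[X],\qquad C^2_j[X]=D(X,X_j)+\min X_j,$$
$$C^3_{o_\pm}[X]=\min_j\{c_j+D(X,X_j)\}-\min_j\{c_j+D(X_0,X_j)\}.$$
The last line uses $D(X_0,X_j)=-\min X_j$.

By (i), $\min_j\{c_j+D(X_i,X_j)\}=c_i$. Hence $C^3_{o_\pm}[X_i]=c_i-c_0=c_i$. The set $\{o_-,o_+\}$ has stationary probability at least $1-\delta\max\{m+1,|T|\}$. Take $\delta$ small, and apply Theorem 3.4 with $\bar u\ge\max_i\max|X_i|$. ∎

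### A.4 Proof of Section 3.4

**Proof of Theorem 3.8.** The hypothesis implies $\tau\ne1/2$. First let $\tau<1/2$, and put $c=-\Phi^{-1}(\tau)>0$.

*Step 1: construction.* Let $s=5/4$, so that $(1-e^{-s})^2/s>0.4$, and put $\lambda=2c(1-e^{-s})/p$. By the hypothesis, we can choose $\gamma$ with
$$\frac{p\lambda^2}{4}<\gamma<\lambda c(1-e^{-s})-s\log(1/\beta).\tag{17}$$
For large $n$, define
$$\rho=1-\frac1n,\qquad J=[-2cn,\ n^{3/4}],\qquad g(\xi)=-\exp\big(-\gamma n-\lambda\max\{\xi,-2cn\}\big).$$
The stationary variance of $\xi$ is $n/2+O(1)$. Hence $\pi(J)\to1$ and, by (17),
$$\|g\|_p\le\exp\big(-\gamma n+np\lambda^2/4+O(1)\big)\to0.$$

*Step 2: $W$ is steep on $J$.* The conditional $\tau$-quantile of $\xi'$ is $\psi(\xi)=\rho\xi-c$. For $\xi\in J$, we have $[\psi(\xi)-c,\psi(\xi)+c]\subset J$. By (Q1),
$$W=\sum_{t\ge0}\beta^t\,g\circ\psi^t,$$
which is continuous and nondecreasing. On $J$, its derivative is
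$$\dot W(\xi)=\lambda e^{-\gamma n}\sum_{t\ge0}(\beta\rho)^te^{-\lambda\psi^t(\xi)},$$
and $|\ddot W|\le\lambda\dot W$. Also $\psi^t(\xi)\le n^{3/4}-cn(1-\rho^t)$ on $J$. Keeping only the term $t=\lfloor sn\rfloor$, we find that $\Lambda=\min_J\dot W$ satisfies
$$\log\Lambda\ge n\big[\lambda c(1-e^{-s})-s\log(1/\beta)-\gamma\big]+o(n).$$
By (17), $\Lambda\to\infty$. Take $n$ so large that $\Lambda c>2M$.

*Step 3: the induced loss function is almost linear.* Fix $\xi\in J$ and put $b=\psi(\xi)$. For $|t|\le2M$, there is a unique $h(t)$ with $W(b+h(t))=W(b)+t$, and $|h(t)|\le2M/\Lambda$. Since $|\ddot W|\le\lambda\dot W$, we have $h(t)=(1+o(1))\,t/\dot W(b)$. Therefore
$$\ell_\xi(t)=\Phi(-c+h(t))-\tau=\frac{\varphi(c)}{\dot W(b)}\,\big(t+o(1)\big),$$
where $\varphi$ is the standard normal density. The error is uniform in $\xi\in J$ and $|t|\le2M$. It follows that there are numbers $\eta_n\to0$ such that
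$$\big|I_{\ell_\xi}[V]-\mathrm EV\big|\le\eta_n\qquad\text{whenever }|V|\le M\text{ and }\xi\in J.\tag{18}$$

*Step 4: comparison with EU.* Fix a problem in $\mathcal D(\bar u)$. Let $\Delta$ be the supremum of $|\hat v(x,z,\xi)-v^E(x,z)|$ over all $(x,z)$ and $\xi\in J$. Fix $\xi\in J$, a state, and an action, and put $V=v^E(x',z')$.

The $\tau$-quantiles of $\hat v'+W'$ and $V+W'$ both lie in $[W(b)-M,\,W(b)+M]$. By (Q1), truncating the two variables to this interval does not change these quantiles. If $\xi'\in J$, the truncated variables differ by at most $\Delta$. If $\xi'\notin J$, then $|W'-W(b)|\ge\Lambda c>2M$, and the truncated variables are equal. So the two quantiles differ by at most $\Delta$.

By (4), (15), and (18),
$$|q^R(\cdot,\xi)-q^E|\le\beta(\Delta+\eta_n)\qquad\text{for }\xi\in J.$$
Taking suprema gives $\Delta\le\beta(\Delta+\eta_n)$. Hence $|q^R(\cdot,\xi)-q^E|\le\beta\eta_n/(1-\beta)$ on $J$, which tends to zero uniformly over $\mathcal D(\bar u)$.

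For $\tau>1/2$, take $c=\Phi^{-1}(\tau)$, the payoff $\xi\mapsto-g(-\xi)$, and the interval $-J$. The quantile map becomes $\xi\mapsto\rho\xi+c$, and the value of the risk becomes $\xi\mapsto-W(-\xi)$. Steps 3 and 4 then apply with $\Phi(c+h(t))$ in place of $\Phi(-c+h(t))$. ∎
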